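# Greedy Client Selection under Finite-Memory Availability: Bounded Lag Behind the Genie, Order-Optimal for Equal Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FLICS-OPT algorithm of Ribero, Vikalo and de Veciana divides a time-varying communication budget among $M$ client groups by greedily minimizing a variance proxy. Its analysis compares it with a genie that knows all future availabilities, but gives no rate. We measure the gap by the *lag*, the expected number of rounds' worth of effective samples that a policy loses to the genie. Suppose that availability has memory $\tau$, which covers i.i.d., periodic and finite irreducible Markov models. Suppose also that no group can supply more than $b$ clients in a round, and that every group has optimal long-term participation at least $r_{\min}$. With $\kappa=\tau b/r_{\min}$ and smallest group weight $p_{\min}$, we prove that the greedy rule has lag $O(\kappa\log(e/p_{\min}))$ at every horizon. No knowledge of the availability law and no non-degeneracy condition is needed. Conversely, for equal weights, integer $\tau$ and $b$, and $r_{\min}\le b/4$, every online policy that is not told the law has worst-case lag $\Omega(\kappa\log M)$ once the horizon exceeds a constant times $\kappa M^2\log M$. In this regime the greedy rule can be improved only by a constant factor. Under ergodicity alone, no online policy admits any rate of convergence.**

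***Index Terms*—Federated learning, client selection, water-filling, minimax regret.**

## I. INTRODUCTION

A federated learning server often trains on a mixture of $M$ client populations with prescribed weights $p_1,\dots,p_M$. It cannot sample in these proportions at will, because both the available clients and the communication budget change from round to round. If it has collected $x_j$ independent updates of unit variance from group $j$, their reweighted average has variance and effective sample size

$$V(\mathbf x)=\sum_{j=1}^M\frac{p_j^2}{x_j},\qquad H(\mathbf x)=\frac1{V(\mathbf x)}. \tag{1}$$

In each round, FLICS-OPT [1] spends its budget so as to make $V$ as small as possible. Theorem 2 of [1] states that, for ergodic availability, this rule asymptotically matches the best schedule chosen in hindsight.

That statement does not say how much a more elaborate policy could gain. The greedy rule favors the groups with the smallest values of $x_j/p_j$. After $t$ rounds these values fluctuate on the scale $\sqrt t$, so groups whose long-term rates differ by about $1/\sqrt t$ can be served in the wrong order. This suggests a loss of order $1/t$ per round, and $\log T$ in total. Existing distribution-free guarantees for related allocation problems do carry logarithmic factors in $T$.

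We show that, under finite memory, the total loss is bounded independently of both the horizon and the distances between the rates. We also show that no policy has a better worst-case order.

### A. Contributions

1. **A horizon-free upper bound (Theorem 1).** Under Assumptions 1 and 2, the greedy rule loses $O(\kappa\log(e/p_{\min}))$ rounds to the genie. This holds whether the server counts planned participation or the clients' random responses.
2. **A matching lower bound (Theorem 2).** For equal weights, integer $\tau$ and $b$, $r_{\min}\le b/4$ and long enough horizons, every online policy loses $\Omega(\kappa\log M)$ rounds on some instance. The minimax lag is then $\Theta(\tau b\log M/r_{\min})$, with absolute constants.
3. **No rate under ergodicity (Theorem 3).** For stationary ergodic availability, convergence to the genie can be arbitrarily slow for every online policy. This happens even with two groups and a known law.

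These results concern the selection objective of [1]. We make no new claim about its optimization bound, [1, Theorem 1].

### B. Related Work

Variance-driven selection under intermittency was studied for individual clients in [2] and for groups in [1]. The asymptotic argument in [1] builds on [3], and gradient scheduling has similar asymptotic guarantees [4].

Rates are known in online fair allocation, where $H$ is a weighted harmonic-mean welfare. Agrawal and Devanur [5] obtain time-averaged regret $\tilde O(1/T)$ for smooth Lipschitz objectives. Balseiro and Xia [6] obtain bounded cumulative regret for power means when the i.i.d. law is *known*.

The closest result is due to Yang, Kumar and Kroer [7]. For an *unknown* i.i.d. law, they show that an integral greedy rule has time-averaged regret $\tilde O(1/T)$. Their model has general item values and one item per round. Ours has unit values, capacities and varying budgets, so neither model contains the other. For our constraints we remove all logarithmic factors in $T$, allow temporal dependence, and determine the order of the remaining constant for equal weights. For adversarial arrivals, Banerjee, Deo-Campo Vuong and Kleinberg [8] prove that water-filling is minimax optimal. That is a different question from its regret on stochastic inputs.

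**Remark 1.** We use several classical ideas. Water-filling minimizes many separable convex functions at once [9]. Exponential potentials are standard in balanced allocation [10], mixtures of exponential martingales go back to Robbins [11], and the Poisson equation handles Markov dependence [12]. The lower bound uses two-point testing [13]. Logarithmic regret caused by closely spaced values is familiar from multisecretary problems [14]. The new step is to compare water-filling with a logarithmic mixture whose prior is concentrated near the unknown participation rates themselves.

## II. PRELIMINARIES

**Notation.** We write $[M]=\{1,\dots,M\}$, and logarithms are natural. The weights $p_j$ are positive and sum to one. We set $H(\mathbf x)=0$ if some $x_j=0$. Then $H$ is concave, nondecreasing and homogeneous of degree one on $\mathbb R_+^M$. Appendix A lists the main symbols.

### A. System model

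We use the model of [1]. In round $t$ the server sees a state $\omega(t)=(\mathbf a(t),k(t))$ from a finite set $\mathcal C$. Here $a_j(t)$ is the number of available clients in group $j$, and $k(t)$ is the budget. The server chooses $\mathbf r(t)$ in

$$\mathcal R(\mathbf a,k)=\Big\{\mathbf r:\ 0\le r_j\le a_j,\ \sum_jr_j\le k\Big\}.$$

We call $\mathbf r$ *full* if $\sum_jr_j=\min(k,\sum_ja_j)$.

Group $j$ then delivers $N_j(t)$ updates. With *exact responses*, $N_j(t)=r_j(t)$. With *Bernoulli responses*, each of its available clients answers independently with probability $r_j(t)/a_j(t)$. In both cases, conditionally on everything that precedes the responses,

$$\mathbb E\,e^{\lambda N_j(t)}\le e^{r_j(t)(\lambda+\lambda^2)},\qquad|\lambda|\le1. \tag{2}$$

Let $\mathbf x(t)=\sum_{t'\le t}\mathbf N(t')$.

**Definition 1.** *An* **online policy** *chooses $\mathbf r(t)$ using $\omega(1),\dots,\omega(t)$, earlier responses and private coins. It may know the horizon $T$. The coins of the server and the clients are independent of the availability process.*

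### B. Benchmarks

Let $\pi$ be the long-run distribution of the state.

**Definition 2.** *A* **fluid policy** *$\mathbf r^\circ$ minimizes $V(\sum_\omega\pi(\omega)\mathbf r(\omega))$ over all maps with $\mathbf r(\omega)\in\mathcal R(\omega)$. Its mean $\mathbf s$ is the* **optimal long-term participation**.

We always have $\mathbf s>0$ below. Put

$$\ell_j=\frac{s_j}{p_j},\qquad u_j=\frac{\ell_j^{-2}}{V(\mathbf s)},\qquad \nu_j=u_js_j=\frac{p_j}{\ell_jV(\mathbf s)}.$$

We call $\ell_j$ the *level* of group $j$. Note that $\sum_j\nu_j=1$. Since $V$ is convex, fluid policies are characterized by the first-order condition

$$\mathbf r^\circ(\omega)\in\arg\max_{\mathbf r\in\mathcal R(\omega)}\langle\mathbf u,\mathbf r\rangle. \tag{3}$$

On states with $\pi(\omega)=0$ we choose $\mathbf r^\circ$ to satisfy (3) as well. In particular, $\mathbf r^\circ$ is always full. Write $\mathbf r^\circ(t)=\mathbf r^\circ(\omega(t))$ and $\mathbf x^\circ=\sum_{t\le T}\mathbf r^\circ(t)$.

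**Definition 3.** *The genie's value and the* **lag** *of a policy are*

$$H_T^{\rm off}=\max_{\mathbf r(t)\in\mathcal R(\omega(t))}H\Big(\sum_{t\le T}\mathbf r(t)\Big),\qquad 
\mathrm{Lag}_T=\frac{\mathbb E H_T^{\rm off}-\mathbb EH(\mathbf x(T))}{H(\mathbf s)}.$$

Since $H(\mathbf s)$ is the optimal effective sample size per round, the lag is measured in rounds.

**Remark 2.** The offline objective of [1] is $\sigma_T^{\rm Off}=T/H(\sum_t\mathbf r(t))$. We evaluate both schedules by this terminal objective, rather than by a running average over rounds. We also drop the participation floor from the offline problem. The floor can be infeasible on a finite sample path, and dropping it only strengthens the genie.

## III. THE SELECTION MODEL

### A. Algorithm description

The selection rule of FLICS-OPT, which we call the *greedy rule*, minimizes $V(\mathbf x(t-1)+\mathbf r)$ over $\mathcal R(\omega(t))$. Terms that the server cannot affect are omitted, since they may be infinite. The solution is water-filling:

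$$r_j(t)=\min\big\{a_j(t),\ (p_jh_t-x_j(t-1))_+\big\}, \tag{4}$$

where the height $h_t$ makes $\mathbf r(t)$ full.

The vector $\mathbf x(t)/t$ is the estimate $\widehat{\mathbf s}(t)$ of [1]. Exact responses give the recursion in [1, Eq. (6)]. Bernoulli responses give the selection step of [1, Algorithm 1], with line 7 read as the running mean of the received counts.

### B. Analysis of the algorithm

The first assumption is a quantitative form of ergodicity. Theorem 3 shows that some such assumption is needed.

**Assumption 1.** *[Memory $\tau\ge1$.] The states are adapted to a filtration $(\mathcal E_t)_{t\ge0}$ independent of all coins. For each $f:\mathcal C\to[0,1]$ there is an adapted process $c(t)\in[0,\tau]$ such that*

$$\mathbb E[f(\omega(t))+c(t)\mid\mathcal E_{t-1}]=\pi(f)+c(t-1).$$

For i.i.d. states, take $c=0$ and $\tau=1$. For independent states whose laws have period $P$, a deterministic $c$ gives $\tau=P$. If the state is a function of a finite irreducible Markov chain, the Poisson equation supplies $c$ for any initial state [12]. When that chain is aperiodic, the oscillation of $c$ is at most $\sum_{n\ge1}\bar d(n)\le2t_{\rm mix}$, where $\bar d(n)$ is the largest total variation distance between two $n$-step laws. Dependence between groups is unrestricted.

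**Assumption 2.** *[Cap and floor.] There are $b\ge1$ and $r_{\min}>0$ such that $\min(a_j,k)\le b$ and $s_j\ge r_{\min}$ for every state and every group.*

Set

$$\kappa=\frac{\tau b}{r_{\min}},\qquad\Gamma=\log\frac e{p_{\min}}.$$

The greedy rule uses none of $\tau$, $b$, $r_{\min}$, $\pi$ or $T$. All proofs are in Appendices B and C, and we have not optimized the constants.

**Theorem 1.** *Under Assumptions 1 and 2, with exact or Bernoulli responses, the greedy rule satisfies*

$$\mathrm{Lag}_T\le C\kappa\Gamma\qquad\text{for every }T\ge1,$$

*where $C=1.1\cdot10^5$.*

**Corollary 1.1.** *Under Assumptions 1 and 2 with exact responses, for every $\delta\in(0,1)$, with probability at least $1-\delta-e^{3\Gamma-T/(400\kappa)}$,*

$$1\le\frac{\sigma_T^{\rm Off}(\text{greedy})}{\sigma_T^{\rm Off}(\text{genie})}\le1+\frac{2C\kappa\Gamma}{\delta T}.$$

**Corollary 1.2.** *Let $\eta>0$, and replace $H$ in Definition 3 by the power mean $H_\eta(\mathbf x)=(\sum_jp_j(x_j/p_j)^{-\eta})^{-1/\eta}$. Under the hypotheses of Theorem 1, the same rule (4) has lag at most $C_\eta\kappa\Gamma$, where $C_\eta$ depends only on $\eta$.*

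**Discussion of Theorem 1.** Rule (4) minimizes $\sum_jp_j\phi(x_j/p_j)$ over full allocations for every convex $\phi$. The analysis may therefore use a function that the server does not know. Informally, we take

$$\phi_t(y)=\log\sum_ip_i\exp\big(\gamma(\ell_iy-t\ell_i^2/2)\big).$$

This is the log-likelihood of a Bayesian mixture over which of the $M$ true levels a given group has. Each update given to the wrong group is charged to this potential, and the total charge is controlled by the entropy of the prior. The distances between the levels never enter. The proof adapts this idea to widely spread levels, dependent rounds and random responses.

## IV. LOWER BOUNDS

### A. A hard availability model

Fix equal weights, integers $\tau,b\ge1$, and $0<r_{\min}\le b/4$. Let $\varrho=2r_{\min}/b\le1/2$. A hidden permutation $\psi$ assigns rank $\psi(j)\in[M]$ to group $j$.

Time is divided into blocks of $\tau$ rounds. The state is constant within a block, and blocks are drawn independently as follows.

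1. *Open*, with probability $\varrho$. The budget is $Mb$. Independently for each $j$, we have $a_j=b$ with probability $\frac14+\frac{\psi(j)}{2M}$, and $a_j=0$ otherwise.
2. *Congested of size $k$*, with probability $\varrho/(4M)$ for each $k\in[M-1]$. Every $a_j$ equals $b$, and the budget is $kb$.
3. *Idle*, with the remaining probability. The budget and all availabilities are zero.

In a congested block the server should serve the $k$ groups of lowest rank. It can learn the ranks only from open blocks. For $\tau=1$ the rounds are i.i.d.

### B. Results

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $M\ge2$ and $p_j=1/M$, let $\tau,b\ge1$ be integers, and let $0<r_{\min}\le b/4$ and $T\ge C_0\kappa M^2\log M$. For every online policy, with exact or Bernoulli responses, some $\psi$ gives a process that satisfies Assumptions 1 and 2 and has*

$$\mathrm{Lag}_T\ge2^{-13}\kappa\log M.$$

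Together, Theorems 1 and 2 identify the minimax lag in this regime as $\Theta(\kappa\log M)$.

**Remark 3.** For large $T/\kappa$, taking $M=\lfloor(T/(C_0\kappa))^{1/3}\rfloor$ gives lag $\Omega(\kappa\log(T/\kappa))$. Thus a bound in terms of $\kappa$ and $T$ alone must contain a logarithm of the horizon. The loss comes from learning the law: the proof shows that a policy that is told $\psi$ has, with exact responses, lag tending to zero.

Our last result concerns the hypothesis used in [1].

**Theorem 3.** *Let $\delta_T>0$ tend to zero. There is a stationary ergodic process with two equally weighted groups, budget $k=1$ and three states, for which every online policy, even one that knows the law, has*

$$\limsup_{T\to\infty}\frac{\mathrm{Lag}_T}{T\delta_T}=\infty.$$

## V. CONCLUSION

Under finite memory, a per-group cap and a participation floor, the greedy rule of FLICS-OPT stays within a bounded number of rounds of the genie. For equal weights, in the regime of Theorem 2, the worst-case number is $\Theta(\tau b\log M/r_{\min})$, and no online policy has a better order. Ergodicity alone supports no rate. The sharp constant and the minimax lag for a prescribed, highly unequal weight vector remain open.

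## APPENDIX A: NOTATION

| Symbol | Meaning |
|---|---|
| $\mathbf r(t)$, $\mathbf N(t)$, $\mathbf x(t)$ | planned, received and cumulative participation |
| $\mathbf r^\circ$, $\mathbf s$, $\mathbf x^\circ$ | fluid policy, its mean, and its total over $T$ rounds |
| $\ell_j$, $u_j$, $\nu_j$ | level, marginal value and variance share of group $j$ |
| $z_j$ | $x_j(T)/(Ts_j)$ |
| $\chi_j$ | $\min\{(z_j-1)^2,\lvert z_j-1\rvert\}$ |
| $\mathcal B$ | the event that $z_j<1/2$ for some $j$ |

## APPENDIX B: PROOFS OF THEOREMS 1–3

The lemmas used here are proved in Appendix C.

### Proof of Theorem 1

For any $\mathbf x>0$, writing $z_j=x_j/(Ts_j)$, the harmonic–arithmetic mean inequality gives

$$\frac{H(\mathbf x)}{TH(\mathbf s)}=\Big(\sum_j\frac{\nu_j}{z_j}\Big)^{-1}\le\sum_j\nu_jz_j=\frac{\langle\mathbf u,\mathbf x\rangle}T.$$

By (3), it follows that $H_T^{\rm off}\le H(\mathbf s)\langle\mathbf u,\mathbf x^\circ\rangle$.

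For the greedy rule we claim that

$$\frac{H(\mathbf x(T))}{TH(\mathbf s)}\ge\sum_j\nu_jz_j-2\sum_j\nu_j\chi_j-2\cdot\mathbb 1_{\mathcal B}. \tag{5}$$

Outside $\mathcal B$, apply $1/v\ge2-v$ with $v=\sum_j\nu_j/z_j$, and use $2-1/z_j=z_j-(z_j-1)^2/z_j\ge z_j-2\chi_j$. On $\mathcal B$ the right side of (5) is nonpositive, because $z_j\le2+\chi_j$.

Let $D=\sum_{t\le T}\langle\mathbf u,\mathbf r^\circ(t)-\mathbf r(t)\rangle\ge0$. Responses are unbiased, so

$$\mathrm{Lag}_T\le\mathbb ED+2T\sum_j\nu_j\mathbb E\chi_j+2T\,\mathbb P(\mathcal B). \tag{6}$$

Multiply the inequality of Lemma 6 by $\Lambda^{-3}/V(\mathbf s)$ and integrate over $\Lambda\ge\min_j\ell_j$. The integrals needed are

$$\int_\ell^\infty\Big(1-\frac\ell\Lambda\Big)\frac{d\Lambda}{\Lambda^3}=\frac1{6\ell^2},\qquad\int_{2\ell}^{4\ell}\frac{d\Lambda}{\Lambda^2}=\frac1{4\ell},\qquad\int_\ell^\infty\frac{d\Lambda}{\Lambda^2}=\frac1\ell.$$

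We obtain

$$\frac{\mathbb ED}{12}+\frac T{256}\sum_j\nu_j\mathbb E\chi_j\le200\kappa\Gamma.$$

Hence the first two terms of (6) total at most $102400\,\kappa\Gamma$.

For $A\ge1$ and $v\ge0$ we have $v\min(1,e^{A-v})\le A$. Lemma 7 therefore bounds the last term of (6) by $2400\,\kappa\Gamma$. □

*Proof of Corollary 1.1.* With exact responses, $H_T^{\rm off}-H(\mathbf x(T))\ge0$. By Markov's inequality, this difference is at most $C\kappa\Gamma H(\mathbf s)/\delta$ with probability at least $1-\delta$. Outside $\mathcal B$ we have $H(\mathbf x(T))\ge TH(\mathbf s)/2$. Now apply Lemma 7. □

*Proof of Corollary 1.2.* Redefine $u_j\propto\ell_j^{-1-\eta}$ with $\langle\mathbf u,\mathbf s\rangle=1$, and let $\nu_j=u_js_j$. Condition (3) still holds, since it depends only on the ordering of the positive numbers $u_j$. The ratio $H_\eta(\mathbf x)/(TH_\eta(\mathbf s))$ equals $(\sum_j\nu_jz_j^{-\eta})^{-1/\eta}$ and is at most $\sum_j\nu_jz_j$. Outside $\mathcal B$, convexity of $v^{-1/\eta}$ shows that it is at least

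$$1-\frac1\eta\sum_j\nu_j(z_j^{-\eta}-1)\ge\sum_j\nu_jz_j-C'_\eta\sum_j\nu_j\chi_j$$

for some $C'_\eta\ge2$. This gives (6) with $C'_\eta$ as the coefficient of the middle term. Integrating Lemma 6 against $\Lambda^{-2-\eta}$ and normalizing gives

$$\frac{\mathbb ED}{2(1+\eta)(2+\eta)}+\frac{(2^{-\eta}-4^{-\eta})T}{64\eta}\sum_j\nu_j\mathbb E\chi_j\le\frac{200\kappa\Gamma}\eta,$$

and we conclude as before. □

### Proof of Theorem 2

*Step 1: the assumptions hold.* Let $n_t$ be the number of rounds left in the current block after round $t$. Assumption 1 holds with

$$c(t)=n_tf(\omega(t))+(\tau-n_t)\pi(f),\qquad c(0)=\tau\pi(f).$$

Let $\mathbf r^\circ$ take every available client in open blocks, and the $k$ lowest ranks in congested blocks of size $k$. Its mean is

$$s_j=b\varrho\Big(\frac14+\frac{\psi(j)}{2M}+\frac{M-\psi(j)}{4M}\Big)=r_{\min}\Big(1+\frac{\psi(j)}{2M}\Big).$$

This increases with the rank, so (3) holds and $\mathbf r^\circ$ is a fluid policy. Assumption 2 follows. Moreover, $H(\mathbf s)\le\sum_js_j\le\frac32Mr_{\min}$.

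*Step 2: ranking errors are unavoidable.* By Lemma 8, assume that the policy is deterministic and full, with exact responses. Draw $\psi$ uniformly. Define

$$W_i(t)=\sum_{j:\psi(j)\le i}(r_j^\circ(t)-r_j(t))\ge0,\qquad \Xi_t=\sum_{i=1}^{M-1}W_i(t)=\sum_j\psi(j)(r_j(t)-r_j^\circ(t)).$$

Let $n_0=\lfloor M^2/\varrho\rfloor$ and $\Xi=\sum_{t\le\tau n_0}\Xi_t$. Note that $\tau n_0\le\kappa M^2/2\le T$.

Take a round $t$ in block $n$, and condition on this block being congested of size $k$. That event is independent of $\psi$ and of the past. The vector $\mathbf w=\mathbf r(t)/b\in[0,1]^M$ is a function of the first $n-1$ blocks. Since $\sum_jw_j=k$,

$$\frac{\Xi_t}b=\sum_{\psi(j)\le k}\big(k+\tfrac12-\psi(j)\big)(1-w_j)+\sum_{\psi(j)>k}\big(\psi(j)-k-\tfrac12\big)w_j.$$

For $1\le h\le\min(k,M-k)$, pair the ranks $k+1-h$ and $k+h$, and put $\Delta=2h-1$. If groups $i$ and $j$ hold these ranks, they contribute $\frac\Delta2(1-w_i+w_j)$.

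Let $\psi'$ exchange these two ranks. The two availability probabilities lie in $[\frac14,\frac34]$ and differ by $\Delta/(2M)$. On that interval the logit function has derivative at most $16/3$. Hence the Kullback–Leibler divergence between the laws of one block under $\psi$ and $\psi'$ is at most

$$\varrho\cdot\frac{16}3\Big(\frac\Delta{2M}\Big)^2=\frac{4\varrho\Delta^2}{3M^2}.$$

If $n-1\le3M^2/(8\varrho\Delta^2)$, Pinsker's inequality bounds the total variation distance between the two histories by $1/2$. Consequently,

$$\mathbb E_\psi[1-w_i+w_j]+\mathbb E_{\psi'}[1-w_j+w_i]\ge1.$$

The exchange is an involution on permutations, so the pair contributes at least $\Delta/4$ on average.

The condition on $n$ holds for at least $3M^2/(8\varrho\Delta^2)$ blocks, all among the first $n_0$. Each odd $\Delta<M$ occurs for $M-\Delta$ values of $k$. Therefore

$$\mathbb E\,\Xi\ge\sum_{\substack{\Delta<M\\ \Delta\text{ odd}}}(M-\Delta)\frac\varrho{4M}\cdot\frac{3\tau M^2}{8\varrho\Delta^2}\cdot\frac{b\Delta}4\ge\frac3{512}\tau bM^2\log M. \tag{7}$$

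For the last inequality, the odd terms make up at least half of $\sum_{\Delta<M}(M-\Delta)/\Delta=M\sum_{i=2}^M1/i$, and this sum is at least $\frac M2\log M$.

*Step 3: ranking errors cost effective samples.* Let $\mathcal G$ be the event that $|x_j^\circ/T-s_j|\le r_{\min}/(8M)$ for all $j$. Given $\psi$, each $x_j^\circ$ is a sum of independent terms in $[0,\tau b]$. The multiplicative Chernoff bound gives

$$\mathbb P(\mathcal G^c)\le2M\exp\big(-T/(288\kappa M^2)\big).$$

On $\mathcal G$, all $x_j^\circ$ lie in $[Tr_{\min},2Tr_{\min}]$, and they increase by at least $Tr_{\min}/(4M)$ from one rank to the next. We also have $\partial_jH(\mathbf x^\circ)=(H(\mathbf x^\circ)/(Mx_j^\circ))^2$ and $H(\mathbf x^\circ)\ge MTr_{\min}$. So these derivatives decrease by at least $1/(16M)$ from one rank to the next. By concavity and summation by parts, on $\mathcal G$,

$$H(\mathbf x^\circ)-H(\mathbf x(T))\ge\langle\nabla H(\mathbf x^\circ),\mathbf x^\circ-\mathbf x(T)\rangle\ge\frac\Xi{16M}. \tag{8}$$

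On every sample path, $H_T^{\rm off}$ is at least both $H(\mathbf x^\circ)$ and $H(\mathbf x(T))$. The lag averaged over $\psi$ is therefore at least $\mathbb E[\Xi\mathbb 1_{\mathcal G}]/(24M^2r_{\min})$.

Let $Q$ count the congested blocks among the first $n_0$. It is binomial with mean at most $M^2/4$, so $\mathbb EQ^2\le M^4$. Since $\Xi\le\tau bM^2Q$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\Xi\mathbb 1_{\mathcal G^c}]\le\tau bM^4\sqrt{\mathbb P(\mathcal G^c)}.$$

For a large enough absolute constant $C_0$, this is at most half the right side of (7). The average lag is then at least $\frac3{1024\cdot24}\kappa\log M=2^{-13}\kappa\log M$, and some $\psi$ attains this bound.

Finally, (8) holds for every full schedule, online or not. Thus $\mathbf r^\circ$ is optimal in hindsight on $\mathcal G$. Since $T\,\mathbb P(\mathcal G^c)\to0$, this proves the last claim of Remark 3. □

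### Proof of Theorem 3

Choose multiples of four $n_1<n_2<\cdots$ with $\delta_{n_i}\le4^{-i}$. Concatenate independent blocks. Each block has type $i\ge1$ with probability proportional to $2^{-i}/n_i$, and an independent uniform label $J\in\{1,2\}$. A block of type $i$ begins with $n_i$ *shared* rounds in which $\mathbf a=(1,1)$. It ends with $n_i$ rounds in which only one client, from group $J$, is available.

The triple (type, label, position in the block) is an irreducible countable Markov chain. It has a stationary distribution that gives mass $2^{-i}/(4n_i)$ to each state of type $i$. Starting from this distribution makes the availability process stationary and ergodic. Here $\mathbf s=(\frac12,\frac12)$ and $H(\mathbf s)=1$.

Apply Lemma 8 and take $T=n_i$. Consider the event that round 1 lies in a block of type $i$ with $h\in[T/4,T/2]$ shared rounds remaining, counting round 1. This event has probability at least $2^{-i}/8$. On it, only group $J$ is available in rounds $h+1,\dots,T$.

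Given $h$, the genie assigns all $h$ shared rounds to the other group. The online policy's first $h$ decisions are independent of $J$, so it gives that group $h/2$ updates on average. The function $H(y,T-y)=4y(T-y)/T$ is concave in $y$. The conditional expected loss is therefore at least

$$\frac{4h(T-h)}T-\frac{2h(T-h/2)}T=h\Big(2-\frac{3h}T\Big)\ge\frac T4.$$

The loss is nonnegative on every other path. Hence $\mathrm{Lag}_T/(T\delta_T)\ge2^i/32$. □

## APPENDIX C: KEY LEMMAS

Lemmas 4–7 concern the greedy rule under Assumptions 1 and 2. Let $\mathcal F_t$ be generated by $\mathcal E_t$ and the coins through round $t$. Let $\mathcal F_t^-=\mathcal F_{t-1}\vee\mathcal E_t$. Put $\epsilon=1/100$ and $\gamma=\epsilon/\kappa$.

For a threshold $\Lambda\ge\min_j\ell_j$, define

$$\theta_j=\min\{1,\ell_j/\Lambda\},\qquad m_j=p_j\min\{\max(\ell_j,\Lambda),\ \Lambda/p_{\min}\},\qquad\zeta_j=s_j/m_j,$$

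and $m=\sum_jm_j$. We use three facts.

- **(F1)** $m_j\ge\min(s_j,\Lambda)\ge r_{\min}$. Hence $1/m_j$, $r_j(t)/m_j$, $r_j^\circ(t)/m_j$ and $\zeta_j$ are all at most $\kappa$.
- **(F2)** $m_j/m\ge p_{\min}^2$, since $m_j\ge p_{\min}\Lambda$ and $m\le\Lambda/p_{\min}$.
- **(F3)** If $\ell_j\le\Lambda$, then $m_j=p_j\Lambda$ and $\zeta_j=\theta_j$. Otherwise $\zeta_j\ge\theta_j=1$.

Within a round we omit the argument $t$, and we write $y_j=(x_j(t-1)+r_j)/m_j$ and $Z_j=r_j^\circ/m_j$.

**Lemma 4.** *In each round there are $w_{ij}\ge0$ with $\sum_jw_{ij}=(r_i^\circ-r_i)_+$ and $\sum_iw_{ij}=(r_j-r_j^\circ)_+$. If $w_{ij}>0$, then $\theta_i\le\theta_j$ and $y_j\le y_i$.*

*Proof.* Both allocations are full, so the two marginals have the same total and such $w_{ij}$ exist. Suppose $w_{ij}>0$. Then $r_i^\circ>0$ and $r_j^\circ<a_j$, so (3) forces $\ell_i\le\ell_j$. This gives $\theta_i\le\theta_j$ and $m_i/p_i\le m_j/p_j$. Also $r_i<a_i$ and $r_j>0$, so (4) gives

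$$\frac{x_j(t-1)+r_j}{p_j}\le h_t\le\frac{x_i(t-1)+r_i}{p_i}.$$

Together these inequalities imply $y_j\le y_i$. □

**Lemma 5.** *For $|\lambda|\le1/(16\kappa)$, let $\alpha(\lambda)=\lambda+16\kappa\lambda^2$. There are $\mathcal E_t$-measurable functions $g_{j,t}$ with $g_{j,t}(0)=0$ and $|g_{j,t}'|\le4\kappa$ such that*

$$\mathbb E\big[e^{\lambda Z_j+g_{j,t}(\lambda)}\mid\mathcal F_{t-1}\big]\le e^{\zeta_j\alpha(\lambda)+g_{j,t-1}(\lambda)}.$$

*Proof.* Apply Assumption 1 to $f=r_j^\circ/b$ and multiply by $b/m_j$. This gives $c_j(t)\in[0,\kappa]$ with $\mathbb E[Z_j+c_j(t)\mid\mathcal F_{t-1}]=\zeta_j+c_j(t-1)$.

Set $g_{j,t}(\lambda)=\log(1+\alpha(\lambda)c_j(t))$. Since $|\alpha|\le2|\lambda|\le1/(8\kappa)$ and $|\alpha'|\le3$, we have $|g'_{j,t}|\le24\kappa/7$.

For $v\in[0,2\kappa]$, the derivative of $\log(1+\alpha v)$ is $\alpha-\alpha^2v/(1+\alpha v)$. It lies in $[\alpha-\frac83\kappa\alpha^2,\alpha]\subseteq[\lambda,\alpha]$. Therefore

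$$e^{\lambda Z_j+g_{j,t}}\le1+\alpha(c_j(t)+Z_j),\qquad 1+\alpha(c_j(t-1)+\zeta_j)\le e^{\zeta_j\alpha+g_{j,t-1}}.$$

Take the conditional expectation of the first inequality and apply the second. □

**Lemma 6.** *For every $\Lambda\ge\min_j\ell_j$,*

$$\frac12\,\mathbb E\sum_{t\le T}\sum_j\Big(1-\frac{\ell_j}\Lambda\Big)_+\big(r_j^\circ(t)-r_j(t)\big)+\frac{T\Lambda}{64}\sum_{j:\,2\ell_j\le\Lambda\le4\ell_j}p_j\,\mathbb E\chi_j\le200\kappa\Gamma\Lambda\sum_{j:\,\ell_j<\Lambda}p_j.$$

*Proof.* For $\theta\in[0,1]$, write

$$d_j=\theta-\theta_j,\qquad\beta_j=d_j+\epsilon d_j^2,\qquad\bar\beta_j=d_j+20\epsilon d_j^2,\qquad\lambda_j=\gamma\bar\beta_j.$$

Then $|\lambda_j|\le1.2\gamma|d_j|$ and $|\partial_\theta\lambda_j|\le1.4\gamma$. So Lemma 5 applies to $\lambda_j$, and $|g_{j,t}(\lambda_j)|\le0.05$.

For a fixed probability measure $q$ on $[0,1]$, define

$$L_{j,t}(\theta)=\gamma\Big[\frac{d_jx_j(t)}{m_j}-\frac{t(\theta^2-\theta_j^2)}2\Big]+g_{j,t}(\lambda_j),\qquad\Psi_t=\sum_jm_j\log\int e^{L_{j,t}}dq.$$

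Steps 1–3 prove, for any $q$, that

$$\mathbb E\Psi_t+\frac\gamma2\,\mathbb E\sum_j\theta_j(r_j-r_j^\circ)\le\mathbb E\Psi_{t-1}. \tag{9}$$

Let $A_j=L_{j,t}-\gamma d_jN_j/m_j$, which is $\mathcal F_t^-$-measurable. Put

$$\Psi'=\sum_jm_j\log\int e^{A_j+\gamma\beta_jr_j/m_j}dq,\qquad\Psi''=\sum_jm_j\log\int e^{A_j+\lambda_jZ_j}dq.$$

*Step 1: averaging the responses.* Apply (2) with $\lambda=\gamma d_j/m_j$, and note that $\gamma/m_j\le\epsilon$ by (F1). Jensen's inequality gives $\mathbb E[\Psi_t\mid\mathcal F_t^-]\le\Psi'$.

*Step 2: replacing the greedy allocation by the fluid one.* Let $\mu_j$ be the probability measure proportional to $e^{A_j+\gamma\beta_jr_j/m_j}q$, and write $\mu(f)=\int f\,d\mu$. Jensen's inequality and $\bar\beta_j\ge\beta_j$ give

$$\Psi''-\Psi'\ge\gamma\sum_j\mu_j(r_j^\circ\bar\beta_j-r_j\beta_j)\ge\gamma\sum_{i,j}w_{ij}\big[\mu_i(\bar\beta_i)-\mu_j(\beta_j)\big]. \tag{10}$$

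Fix $i,j$ with $w_{ij}>0$, and let $\delta=\theta_j-\theta_i\in[0,1]$. Up to an additive constant, the log-density of $\mu_j$ with respect to $q$ is

$$\gamma(\theta y_j-t\theta^2/2)+e_j(\theta),\qquad e_j=g_{j,t}(\lambda_j)+\gamma\epsilon d_j^2r_j/m_j.$$

We have $|e_j'|\le5.6\epsilon+2\epsilon^2\le6\epsilon$, and the same holds for $i$.

Let $\mu^v$ be the probability measure proportional to $e^{v\theta}\mu_i$. Since $y_j\le y_i$, the density of $\mu_j$ with respect to $\mu^{12\epsilon}$ is nonincreasing in $\theta$. The function $\beta_j$ is increasing in $\theta$, so $\mu_j(\beta_j)\le\mu^{12\epsilon}(\beta_j)$. From $d_j=d_i-\delta$ we also get

$$\beta_j\le d_i+2\epsilon d_i^2-\delta/2.$$

For $0\le v\le12\epsilon$, the density of $\mu^v$ with respect to $\mu_i$ is at most $e^{0.12}<1.2$. Hence

$$\frac d{dv}\mu^v(d_i)=\mathrm{Var}_{\mu^v}(d_i)\le\mu^v(d_i^2)\le1.2\,\mu_i(d_i^2).$$

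Combining these bounds,

$$\mu_j(\beta_j)\le\mu_i(d_i)+(14.4+2.4)\epsilon\,\mu_i(d_i^2)-\delta/2\le\mu_i(\bar\beta_i)-\delta/2.$$

By (10),

$$\Psi''-\Psi'\ge\frac\gamma2\sum_{i,j}w_{ij}(\theta_j-\theta_i)=\frac\gamma2\sum_j\theta_j(r_j-r_j^\circ).$$

*Step 3: averaging the availability.* Since $20+16(1.2)^2<50$, we have $\alpha(\lambda_j)\le\gamma(d_j+d_j^2/2)$. It follows that

$$\zeta_j\alpha(\lambda_j)\le\gamma(\theta_jd_j+d_j^2/2)=\gamma(\theta^2-\theta_j^2)/2.$$

Indeed, this is immediate if $\zeta_j=\theta_j\le1$. Otherwise (F3) gives $\zeta_j\ge\theta_j=1$, and then $d_j+d_j^2/2\le0$, so it holds again.

Lemma 5 now yields $\mathbb E[e^{A_j+\lambda_jZ_j}\mid\mathcal F_{t-1}]\le e^{L_{j,t-1}}$. By Jensen's inequality, $\mathbb E[\Psi''\mid\mathcal F_{t-1}]\le\Psi_{t-1}$. This proves (9).

*Step 4: choosing the prior.* Call $j$ *low* if $\ell_j<\Lambda$, and *high* otherwise. Call a low group *middle* if $\theta_j\in[\frac14,\frac12]$. Let $m_-$ and $m_+$ be the sums of $m_j$ over the low and the high groups, and let $n=\gamma T$.

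Take $q=\sum_j(m_j/m)q_j$. For a middle group, $q_j$ has density proportional to $e^{-nd_j^2/2}$ on $|d_j|\le\frac14$. For every other group, $q_j$ is the point mass at $\theta_j$.

We have $L_{j,t}(\theta_j)=0$, $L_{j,0}\le0.05$ and $q(\{1\})=m_+/m$. Thus

$$\Psi_0\le0.05\,m_-+m_+\log\Big(1+\frac{m_-}m(e^{0.05}-1)\Big)\le0.11\,m_-.$$

At time $T$, the high groups together contribute at least $m_+\log(m_+/m)\ge-m_-$. By (F2), a low group that is not middle contributes at least $2m_j\log p_{\min}$.

For a middle group, put $\xi=\theta_j(z_j-1)$. Then $L_{j,T}\ge n(d_j\xi-d_j^2/2)-0.05$. For any $|v_0|\le\frac18$,

$$\int e^{n(d_j\xi-d_j^2/2)}dq_j=\frac{\int_{-1/4}^{1/4}e^{n(v\xi-v^2)}dv}{\int_{-1/4}^{1/4}e^{-nv^2/2}dv}\ge\frac12e^{n(v_0\xi-v_0^2)}.$$

To see this, let $I=\int_{-1/8}^{1/8}e^{-nv^2}dv$. Restricting the numerator to $|v-v_0|\le\frac18$ and symmetrizing about $v_0$ bounds it below by $e^{n(v_0\xi-v_0^2)}I$. Rescaling $v$ by two bounds the denominator above by $2I$.

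Choose $v_0=\frac18\operatorname{sgn}(z_j-1)\min(|z_j-1|,1)$. Then $v_0\xi\ge\chi_j/32$ and $v_0^2\le\chi_j/64$. Collecting the contributions,

$$\Psi_T\ge\frac n{64}\sum_{j\text{ middle}}m_j\chi_j-m_-\Big(2\log\frac1{p_{\min}}+\log2+1.05\Big).$$

Sum (9) over $t\le T$. Since $\log2+1.16<2$,

$$\frac\gamma2\,\mathbb E\sum_{t,j}\theta_j\big(r_j(t)-r_j^\circ(t)\big)+\frac{\gamma T}{64}\sum_{j\text{ middle}}m_j\mathbb E\chi_j\le2\Gamma m_-.$$

Divide by $\gamma$, and use (F3) and $\sum_j(r_j-r_j^\circ)=0$. □

**Lemma 7.** $\mathbb P(\mathcal B)\le\exp(3\Gamma-T/(400\kappa))$.

*Proof.* Fix a group $j_0$, and take $\Lambda=\ell_{j_0}$ and $\lambda=-0.9\gamma$. Define

$$Y_j(t)=\exp\Big(\tfrac34\gamma t\theta_j-\gamma x_j(t)/m_j+g_{j,t}(\lambda)\Big).$$

In round $t$, let $B_j=\log Y_j(t)+\gamma N_j/m_j$, and put

$$Y_j'=e^{B_j-0.99\gamma r_j/m_j},\qquad Y_j''=e^{B_j+\lambda Z_j}.$$

By (2) and (F1), $\mathbb E[Y_j(t)\mid\mathcal F_t^-]\le Y_j'$. Convexity of the exponential gives

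$$\sum_jm_j(Y_j''-Y_j')\ge\gamma\sum_jY_j'(0.99r_j-0.9r_j^\circ)\ge\gamma\sum_{i,j}w_{ij}(0.99Y_j'-0.9Y_i').$$

The quantity $\log Y_j'$ differs from $\frac34\gamma t\theta_j-\gamma y_j$ by at most $0.04$. By Lemma 4, $w_{ij}>0$ therefore implies $Y_j'\ge e^{-0.08}Y_i'$. Since $0.99e^{-0.08}>0.9$, the last sum is nonnegative.

Next, $\alpha(\lambda)\le-\frac34\gamma$ and $\zeta_j\ge\theta_j$. Lemma 5 gives $\mathbb E[Y_j''\mid\mathcal F_{t-1}]\le Y_j(t-1)$. So $\sum_jm_jY_j(t)$ is a supermartingale, and its initial value is at most $e^{0.04}m$.

We have $m_{j_0}=s_{j_0}$ and $\theta_{j_0}=1$. Thus $z_{j_0}<1/2$ implies $Y_{j_0}(T)\ge e^{\gamma T/4-0.04}$. By Markov's inequality and (F2), this event has probability at most $e^{0.08}p_{\min}^{-2}e^{-\gamma T/4}$. A union bound over the $M\le1/p_{\min}$ groups finishes the proof. □

**Lemma 8.** *For every online policy there is a deterministic online policy, with full allocations and exact responses, whose value of $\mathbb EH(\mathbf x(T))$ is at least as large under every availability law.*

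*Proof.* Fix the sequence of states, and let $\bar{\mathbf r}(t)$ be the average of $\mathbf r(t)$ over all coins. It depends only on $\omega(1),\dots,\omega(t)$, and it lies in the convex set $\mathcal R(\omega(t))$. The average of $\mathbf x(T)$ over the coins is $\sum_t\bar{\mathbf r}(t)$. By concavity, using $\bar{\mathbf r}$ with exact responses does not decrease the expected value of $H$. By monotonicity, each $\bar{\mathbf r}(t)$ may then be increased to a full allocation. □
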